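# WrapSqueeze: Sharp Rates for Compressed Decentralized Learning on Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepSqueeze (Tang et al., 2019) combines decentralized SGD with an arbitrary contractive compressor and keeps no copies of the neighbors' models. The fastest later methods rely on such copies, which ties them to a fixed graph or to per-edge memory. We give a method, WrapSqueeze, that needs no copies and allows a different directed network in every round. For compression quality $\delta$ and spectral gap $\rho$, it finds an $\epsilon$-stationary point of a smooth nonconvex objective in

$$O\left(\frac{\sigma^2}{n\epsilon^4}+\frac{\log(2+\min\{n,\chi\})}{\delta\rho\,\epsilon^2}\right)\ \text{rounds},\qquad \chi\asymp\frac{\delta\rho\,\sigma^2}{\epsilon^2},$$

after a warm-up that is logarithmic in the initial data heterogeneity. With exact gradients, this bound contains no logarithm and does not depend on the number of workers $n$ or the dimension. It improves the best published rates even on a fixed graph. A lower bound against all randomized algorithms matches it up to constants when $\chi\le1$ or $\chi\ge\rho^{-2}$, and up to $O(\log(1/\rho))$ in between.

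## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^N}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where worker $i$ can sample stochastic gradients of $f_i$ and can talk only to its current neighbors. Every message passes through a compressor satisfying $\mathbb E\|C_\omega[x]-x\|^2\le\alpha^2\|x\|^2$. We write $\delta=1-\alpha^2$.

For a fixed symmetric weight matrix with spectral gap $\rho$, Tang et al. (2019) state that DeepSqueeze drives the average squared gradient down at the rate

$$\left(\frac1{\sqrt{nT}}+\frac{C_2}{T}\right)\sigma+\frac{C_2\,\zeta^{2/3}}{T^{2/3}}+\frac1T .$$

Here $\sigma^2$ is the gradient variance, $\zeta$ bounds the heterogeneity of the gradients at every point, and $C_2\gtrsim\rho^{-2}$ also depends on the compressor.

Later methods remove $\zeta$ by compressing the difference between a model and a public copy of it. A worker must then follow its neighbors' past messages. If the neighbors change in every round, this history is missing. A DeepSqueeze message can be used without any history, but its error is proportional to the whole model and does not vanish at consensus. This raises the question: *can workers that know nothing about their neighbors' past reach the optimal rate under arbitrary compression?*

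**Our Contribution:**

- We prove the rate in the abstract for every contractive compressor and every sequence of doubly stochastic matrices that has a spectral gap on average over a window. For a window of length $B$, the factor $1/\delta$ becomes $B+1/\delta$. No bounded gradients, uniform heterogeneity bound, worker identifiers or shared random bits are needed.
- We prove a lower bound for the same class. It shows that the product $1/(\delta\rho)$ is necessary, and that the logarithm is necessary when $\rho^{-2}\le\chi\le n$.
- We give a two-worker example on which the stated theorem of Tang et al. (2019) fails. A change of algorithm is therefore needed even to recover their claim.

**Notations and definitions**

- A matrix $X\in\mathbb R^{N\times n}$ has one column $x_i$ per worker. The mean of its columns is $\bar x$.
- $\mathbf 1$ is the all-ones vector, $A_n=\mathbf 1\mathbf 1^\top/n$, and $X_\perp=X(I-A_n)$.
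- $\|\cdot\|$ is the Euclidean or spectral norm.
- $|X|^2=\frac1n\|X\|_F^2$, so that $|X|^2=\|\bar x\|^2+|X_\perp|^2$.
- $\|X\|_*=(\mathbb E|X|^2)^{1/2}$. We also apply $|\cdot|$ and $\|\cdot\|_*$ to arrays of $n$ scalars.
- $\nu(k)$ is the exponent of the largest power of two dividing $k$, and $(u)_+=\max\{u,0\}$.
- $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants in all formal statements.

Section 2 discusses earlier work, Section 3 describes the method, and Section 4 states the guarantees. All proofs are in the supplementary material.

## 2 Related Work

### 2.1 Centralized Parallel Learning

Carmon et al. (2020) and Arjevani et al. (2023) proved that finding a stationary point takes order $\epsilon^{-2}$ exact gradients or $\sigma^2\epsilon^{-4}$ stochastic ones. Huang et al. (2022) showed that, with a server, compression multiplies the first quantity by $1/\delta$ for zero-respecting methods. Our lower bound uses the hard function, the random hiding of progress, and the odd/even splitting from these papers.

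### 2.2 Decentralized Parallel Learning

Without compression, the network costs a factor $\rho^{-1/2}$ on fixed undirected graphs (Lu and De Sa, 2021) and $\rho^{-1}$ on time-varying graphs (Huang and Yuan, 2022), up to logarithms. Both works combine minibatches and repeated gossip with gradient tracking (Di Lorenzo and Scutari, 2016). Our outer loop has the same structure.

### 2.3 Compressed Communication Distributed Learning

The strongest results we know for contractive compressors on a fixed undirected graph are those for MoTEF (Islamov et al., 2024) and CED-EF (Alghunaim and Yuan, 2026). The table omits problem constants. The transient time is the number of rounds after which $\sigma/\sqrt{nT}$ dominates the rate, and the earlier values are the dominant terms tabulated by Alghunaim and Yuan.

| Method | Network | Transient time | Rounds if $\sigma=0$ |
|---|---|---|---|
| MoTEF | fixed, undirected | $n^3\delta^{-4}\rho^{-10}$ | $\delta^{-1}\rho^{-3}\epsilon^{-2}$ |
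| CED-EF | fixed, undirected | $n^3\delta^{-4}\rho^{-4}$ | $\delta^{-1}\rho^{-2}\epsilon^{-2}$ |
| WrapSqueeze | time-varying, directed | $n\,\delta^{-2}\rho^{-2}\log^2n$ | $\delta^{-1}\rho^{-1}\epsilon^{-2}$ |

For changing graphs, the closest work is TiCoPD (Liu et al., 2025). It attains linear speedup with contractive compressors on graphs sampled from a fixed distribution, and it stores a model copy for every possible neighbor. Its comparison table lists two other methods for unrestricted random graphs. DIMIX has rate $T^{-1/3}\log T$, and FSPDA is limited to sparsification.

Sending a periodic function of the model, which the receiver decodes with the help of its own model, is the idea of Moniqua (Lu and De Sa, 2020). That method uses coordinatewise quantizers and an a priori bound on the disagreement. We use the Fourier features of Rahimi and Recht (2007) and estimate the scale online. Shrinking the scale as consensus improves goes back at least to Carli et al. (2009a).

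### 2.4 Error-Compensated SGD

Error compensation was introduced by Seide et al. (2014) and brought to decentralized learning by Tang et al. (2019). We run it locally within a round and stop at a random time, which removes the compressor's bias. This auxiliary step applies the randomized truncation of Rhee and Glynn (2015) to the repeated residual compression of Huang et al. (2022). Zukerman et al. (2025) use the same principle for multilevel compressors.

## 3 Algorithm

In round $t$, each worker $j$ uses its current state to choose at most one stochastic gradient query and one vector $v_j\in\mathbb R^N$. It broadcasts $C_\omega[v_j]$ and sees this output. Worker $i$ receives only the sum $\sum_j(W_t)_{ji}C_\omega[v_j]$. Thus a round has the same gradient and communication budget as one DeepSqueeze iteration.

Let $B$ and $\rho$ be the window length and the gap from Assumption 1 below. Set

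$$\tau=\frac{B+1/\delta}{\rho},\qquad\kappa=2^{-24},\qquad\eta=\min\left\{\frac{\kappa\delta}{16},\frac1{2B}\right\},\qquad t_0=B\left\lceil\frac{4\ln(1/\kappa)}{\eta B\rho}\right\rceil=O(\tau).$$

Let $\Omega\in\mathbb R^{P\times N}$ be the fixed matrix of Lemma 5. It depends only on $N$, and $P/N$ is an absolute integer constant. With sine and cosine acting entrywise, define

$$\phi(y)=P^{-1/2}(\cos\Omega y,\ \sin\Omega y)\in\mathbb R^{2P},$$

and write $D\phi$ for its Jacobian. The method is built from four routines.

1. **Local Compression, $Q(z)$.** Let $\beta=\delta/2$. Draw $k^*\ge0$ with $\Pr(k^*=k)=\beta(1-\beta)^k$. Starting from $r_0=z$, compute locally
$$r_{k+1}=\frac{r_k-\frac12C_\omega[r_k]}{1-\beta},\qquad k<k^*.$$
Broadcast the single message $C_\omega[r_{k^*}]$. It represents $Q(z)=C_\omega[r_{k^*}]/\delta$.

2. **Mixing, $\mathrm{Mix}_m(S)$.** For $mt_0$ rounds, update
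$$S\leftarrow S+\eta\,Q(S)(W_t-I),$$
with $Q$ applied to each column. This is the average-preserving update used by Carli et al. (2009b) and by DeepSqueeze.

3. **Robust Mixing, $\mathrm{Rob}_m(S)$.** Run $\mathrm{Mix}_m(S)$ independently $2m+1$ times. Each worker returns, among its $2m+1$ results, one that is the center of the smallest ball containing $m+1$ of them. This selection rule is due to Nemirovski and Yudin (1983). Vectors in $\mathbb R^{2P}$ are processed in blocks of length $N$.

4. **Accurate Averaging, $\mathrm{Avg}_J(V)$.** Let $q=5J+10$.

   (a) Apply $\mathrm{Rob}_q$ to the vectors $(\|v_i\|,0,\dots,0)$. Let $\hat\mu_i$ be the norm of worker $i$'s result.

   (b) Perform this step once for each of the grids $\{4^k\}_{k\in\mathbb Z}$ and $\{2\cdot4^k\}_{k\in\mathbb Z}$. Round $\hat\mu_i$ up to a grid point $r_i$, and set $Y=0$. For $j=0,\dots,J-1$, set $\ell_i=8\cdot2^{-j}r_i$ and compute
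   $$U=\mathrm{Rob}_q\big((\phi(y_i/\ell_i))_i\big),\qquad Z=\mathrm{Rob}_q(V-Y).$$
   Project each $u_i$ onto the unit ball and update
   $$y_i\leftarrow y_i+\ell_i\,D\phi(y_i/\ell_i)^\top u_i+z_i.\tag{2}$$
   If $\hat\mu_i=0$, use $r_i=0$ and $y_i/\ell_i:=0$.

   (c) Worker $i$ chooses a grid whose distance from $\hat\mu_i$ on the $\log_2$ scale is at least $1/2$. It returns its $y_i$ from that grid, projected onto the ball of radius $2\hat\mu_i$ about the origin.

> **Algorithm 1: WrapSqueeze**
>
> **Initialize:** $X_0=0$, learning rate $\gamma$, and integers $K,b,m\ge1$, $m_0\ge0$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. Each worker averages $b$ stochastic gradients at its model $x_k^{(i)}$. These form $G_k$.
> 2. If $k=0$, set $S_0=\mathrm{Mix}_{m+m_0}(G_0)$. Otherwise set $S_k=\mathrm{Mix}_m(S_{k-1}+G_k-G_{k-1})$.
> 3. With $l=k+1$ and $l'=l-2^{\nu(l)}$, set
> $$X_l=X_{l'}-\gamma\,\mathrm{Avg}_{2\nu(l)+4}\Big(\sum_{j=l'}^{l-1}S_j\Big).$$
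>
> **Output:** each worker returns a uniformly random one of $x_0^{(i)},\dots,x_{K-1}^{(i)}$.

Step 3 uses the dyadic decomposition of prefix sums (Fenwick, 1994). Besides $\Omega$, a worker stores $O(\log(2K))$ vectors, none of them associated with a neighbor.

## 4 Theoretical Analysis

We first express the iterates as a perturbation of minibatch SGD, and then state the upper and lower bounds.

### 4.1 Mathematical formulation

Mixing preserves the mean, so $\bar s_k=\bar g_k$. Define the virtual iterates

$$z_0=0,\qquad z_{k+1}=z_k-\gamma\bar g_k.$$

The *ancestors* of $k$ are the positive integers obtained from $k$ by deleting its lowest nonzero binary digit zero or more times. Let $R_l=\mathrm{Avg}(V)-VA_n$ be the error of the call that produces $X_l$. Unrolling Step 3 gives

$$X_k=z_k\mathbf 1^\top-\gamma\sum_{l\text{ ancestor of }k}R_l.\tag{3}$$

### 4.2 Why WrapSqueeze is better

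Compressing the model itself leaves an error even at a common minimizer.

**Proposition 1.** *For each $\alpha\in(0,1)$ there is a strongly convex problem with $n=2$, $N=1$ and $\sigma=\zeta=0$, satisfying the assumptions of Tang et al. (2019), on which DeepSqueeze has $\mathbb E\|\nabla f(\bar x_t)\|^2\not\to0$ for all positive learning and averaging rates.*

Theorem 1 of the July 2019 arXiv version would make this sequence summable for small rates. The gap is in Lemma 4 of that paper, which applies the compressor inequality after multiplying by $W_{\rm eff}-I$.

WrapSqueeze avoids this error floor in three steps. First, the noise of $\mathrm{Mix}$ stays a small fraction of the input however long it runs. Second, the features $\phi(y_i/\ell_i)$ have norm one, so averaging them to constant accuracy reveals $\bar y$ to within a fraction of the current *disagreement*. Each update (2) then halves the error, apart from a small remainder. Third, (3) has at most one error per dyadic level. A level-$\nu$ call costs $O((\nu+1)^3\tau)$ rounds and occurs at most $K2^{-\nu}$ times, so the average cost is $O(\tau)$.

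**Assumption 1.**

1. **Lipschitzian gradient:** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le F$.
2. **Bounded variance:** Each query of worker $i$ uses an independent sample and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$.
3. **Doubly stochastic matrices:** Each $W_t$ is nonnegative and doubly stochastic. The sequence is fixed in advance and need not be known to the workers.
4. **Spectral gap:** There are an integer $B\ge1$ and $\rho\in(0,1]$ such that
$$\frac1B\sum_{s=t}^{t+B-1}h^\top(I-W_s)h\ge\rho\|h\|^2\qquad\text{for all }t\text{ and all }h\perp\mathbf 1.$$
5. **Contractive compression:** $\mathbb E\|C_\omega[x]-x\|^2\le(1-\delta)\|x\|^2$ for all $x$, where $\delta\in(0,1]$. Different calls use independent randomness.

A fixed symmetric $W$ corresponds to $B=1$ and $\rho=\min\{1,1-\lambda_2(W)\}$. Heterogeneity enters only through its value at the starting point,

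$$\zeta_0^2=\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2.$$

**Theorem 1.** *Under Assumption 1, WrapSqueeze with $\gamma=1/(6L)$ uses $O(K(b+m\tau)+m_0\tau)$ rounds and satisfies*

$$\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\mathbb E\|\nabla f(x_k^{(i)})\|^2\le\frac{24LF}{K}+\frac{2\sigma^2}{nb}+\frac{4\sigma^2}{8^m\,b}+\frac{4\zeta_0^2}{8^{m_0}K}.$$

*The same bound holds for $\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2$.*

**Corollary 1.** *Let $\epsilon^2\le LF$ and $\chi=\sigma^2/(\tau\epsilon^2)$. For suitable $K,b,m,m_0$, the bound in Theorem 1 is at most $\epsilon^2$ after*

$$T\lesssim\frac{LF\sigma^2}{n\epsilon^4}+\frac{\tau LF}{\epsilon^2}\log\big(2+\min\{n,\chi\}\big)+\tau\log\Big(1+\frac{\zeta_0^2}{LF}\Big)$$

*rounds.*

The lower bound holds even if the workers know the network, share randomness, and see each incoming message separately.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $B=1$, $\delta\in(0,1]$, $1/n\le\rho\le c$, $\sigma\ge0$ and $\epsilon^2\le cLF/\log n$. Suppose that*

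$$T\le c\left(\frac{LF\sigma^2}{n\epsilon^4}+\frac{\tau LF}{\epsilon^2}\log(2+\rho\chi)\right).$$

*Then there are a dimension $N$, a network, a compressor and a random problem, satisfying Assumption 1 and $\zeta_0^2\le LF$, on which every randomized $T$-round algorithm has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$. Here $\hat x$ may be any function of all workers' final states.*

These results have the following consequences.

**Linear speedup.** After the warm-up, the rate is
$$O\left(\sigma\sqrt{\frac{LF}{nT}}+\frac{\tau LF\log(2n)}{T}\right).$$
The $T^{-2/3}$ terms in the bounds for DeepSqueeze, MoTEF and CED-EF are absent.

**Optimality.** In the setting of Theorem 2, the warm-up term is dominated and the two bounds differ only inside the logarithm. They agree up to constants if $\chi\le1$ or $\chi\ge\rho^{-2}$. In particular, the complexity with exact gradients is $\Theta(LF/(\delta\rho\epsilon^2))$. For $1<\chi<\rho^{-2}$, a factor of at most $O(\log(1/\rho))$ remains. The hard network is directed, so we do not claim optimality on the subclass of undirected networks.

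**Intermittent connectivity.** The graph may be disconnected in every round. A gap $\rho$ on average over $B\le1/\delta$ rounds gives the same rate as a gap $\rho$ in each round.

**Balance between communication and computation.** The bounds count gradient samples and compressed messages. A worker also makes fewer than $2/\delta$ local compressor calls per round in expectation, and it multiplies by $\Omega$, which has $O(N^2)$ entries. The absolute constants are large. The contribution is a complexity bound, and we report no experiments.

## 5 Conclusion

Arbitrary contractive compression can be combined with a changing directed network, without any record of the neighbors' past messages. With exact gradients the worst-case price is exactly of order $1/(\delta\rho)$. With noisy gradients it is at most one logarithm more. It remains open to close the gap for $1<\chi<\rho^{-2}$, to replace $\Omega$ by an explicit fast transform, and to allow networks that react to the algorithm's randomness.

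---

# Supplementary Material

## Preliminaries

- Projection onto a closed convex set does not increase the distance to any point of that set.
- $\|\cdot\|_*$ satisfies the triangle inequality, and $(\mathbb E\|\bar x\|^2)^{1/2}\le\|X\|_*$.
- Every routine has a deterministic duration and uses fresh randomness. The lemmas are stated for deterministic inputs and an arbitrary starting round. For random inputs we apply them conditionally on the past.

## Proof of Lemma 1

The main ingredient of Theorem 1 is an averaging guarantee that depends on neither $n$ nor $N$ and needs no prior bound on the input.

**Lemma 1.** *For every $V$ and every $J\ge1$, the routine $\mathrm{Avg}_J(V)$ takes $O(J^3\tau)$ rounds and satisfies*
$$\|\mathrm{Avg}_J(V)-VA_n\|_*\le2^{3-J}|V|.$$

We avoid a union bound over the workers, which would cost $\log n$. Instead we measure in mean square how far each worker lies outside a target ball whose radius halves in every phase. This excess may grow by a constant factor per phase, but robust mixing makes its sources exponentially small. The proof uses Lemmas 4 and 5, which are proved afterwards.

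**Proof.** There are $O(J)$ calls to $\mathrm{Rob}_q$, each taking $O(q^2t_0)$ rounds. This gives the duration.

If $V=0$, the output is zero. Otherwise let $\mu=\frac1n\sum_i\|v_i\|>0$, so that $\|\bar v\|\le\mu\le|V|$.

*The scale.* Lemma 4 gives $|\hat\mu_i-\mu|\le\mu/64+e_i$ with $\|e\|_*\le2^{-q}|V|$. Call worker $i$ *off* if $|\hat\mu_i-\mu|>\mu/8$. Set $o_i=\mu+\hat\mu_i$ if $i$ is off, and $o_i=0$ otherwise. An off worker has $e_i\ge\mu/16$, and hence $o_i\le34e_i$. Therefore

$$\|o\|_*\le34\cdot2^{-q}|V|.\tag{4}$$

The fraction $\pi$ of off workers satisfies $\pi\mu\le\bar o$.

Call a grid *safe* if its distance from $\mu$ on the $\log_2$ scale is at least $1/4$. This property is deterministic. A worker that is not off has $|\log_2(\hat\mu_i/\mu)|<1/4$, so it chooses a safe grid in step (c). On a safe grid, all such workers have $r_i=r$, where $r\in[\mu,4\mu]$ is $\mu$ rounded up. Every worker has $r_i\le4\hat\mu_i$.

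*One phase.* Fix a safe grid. At the start of phase $j$, let

$$\varrho=2^{-j}r,\qquad\ell=8\varrho\le32\mu,\qquad d_i=d_i^{\,j}=(\|y_i-\bar v\|-\varrho)_+ .$$

Note that $d^{\,0}=0$. We have $\|\bar v-\bar y\|\le\varrho+\bar d$ and $\|V-Y\|_*\le5|V|+\|d\|_*$. Thus Lemma 4 gives

$$\|z_i-(\bar v-\bar y)\|\le\frac{\varrho+\bar d}{64}+e_i',\qquad\|e'\|_*\le2^{-q}\big(5|V|+\|d\|_*\big).\tag{5}$$

All features are unit vectors, and only off workers can use a scale other than $\ell$. By Lemma 4 again, the projected $u_i$ satisfies

$$\Big\|u_i-\frac1n\sum_k\phi(y_k/\ell)\Big\|\le\frac1{64}+e_i''+2\pi,\qquad\|e''\|_*\le2^{-q}.$$

Put $w_i=y_i+\ell_iD\phi(y_i/\ell_i)^\top u_i$. Suppose that $i$ is not off, and let $\theta_k=(y_k-y_i)/\ell$. Then $\|\theta_k\|\le\frac14+(d_i+d_k)/\ell$. By Lemma 5,

$$\begin{aligned}\|w_i-\bar y\|&\le\frac\ell n\sum_k\|\psi(\theta_k)-\theta_k\|+2\ell\Big(\frac1{64}+e_i''+2\pi\Big)\\&\le\frac{3\varrho}8+5(d_i+\bar d)+64\mu e_i''+128\,\bar o.\end{aligned}$$

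If $i$ is off, then

$$\|w_i-\bar y\|\le2\varrho+d_i+\bar d+2\ell_i\le d_i+\bar d+64\,o_i.$$

The updated value is $w_i+z_i$. Combine these bounds with (5) and use $\frac38+\frac1{64}\le\frac12$. For every worker,

$$d_i^{\,j+1}\le5d_i+6\bar d+e_i'+64\mu e_i''+64\,o_i+128\,\bar o.$$

Taking norms and using (4),

$$\|d^{\,j+1}\|_*\le12\|d^{\,j}\|_*+6600\cdot2^{-q}|V|.$$

Hence $\|d^{\,J}\|_*\le600\cdot12^J2^{-q}|V|\le2^{-J}|V|$. On each safe grid, the final $Y$ therefore satisfies $\|Y-VA_n\|_*\le5\cdot2^{-J}|V|$.

*The output.* For a worker that is not off, the ball in step (c) contains $\bar v$, so the projection does not increase the error. An off worker has error at most $2\hat\mu_i+\mu\le2o_i$. There are at most two safe grids, so

$$\|\mathrm{Avg}_J(V)-VA_n\|_*^2\le50\cdot4^{-J}|V|^2+4\|o\|_*^2\le64\cdot4^{-J}|V|^2.\qquad\square$$

We now prove the supporting lemmas.

**Lemma 2.** *$\mathbb EQ(z)=z$ and $\mathbb E\|Q(z)\|^2\le(2/\delta)\|z\|^2$.*

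**Proof.** Continue the recursion for all $k$, independently of $k^*$, and put $q_k=\frac12C_\omega[r_k]$. Then $Q(z)=q_{k^*}/\beta$. The identity $\|r-q\|^2+\|q\|^2=\frac12\|r\|^2+\frac12\|r-2q\|^2$ gives

$$(1-\beta)^2\,\mathbb E\|r_{k+1}\|^2+\mathbb E\|q_k\|^2\le(1-\beta)\,\mathbb E\|r_k\|^2.$$

With $a_k=(1-\beta)^{k+1}\mathbb E\|r_k\|^2$, this reads $(1-\beta)^k\mathbb E\|q_k\|^2\le a_k-a_{k+1}$. Summing,

$$\mathbb E\|Q(z)\|^2=\frac1\beta\sum_k(1-\beta)^k\,\mathbb E\|q_k\|^2\le\frac{\|z\|^2}\beta.$$

Since $q_k=r_k-(1-\beta)r_{k+1}$, the series $\mathbb EQ(z)=\sum_k(1-\beta)^k\mathbb Eq_k$ telescopes to $z$. The remainder vanishes because $\|(1-\beta)^k\mathbb Er_k\|^2\le(1-\beta)^{k-1}a_0$. $\square$

**Lemma 3.** *Let $S'=\mathrm{Mix}_m(S)$. Then $\bar s'=\bar s$, and there are deterministic numbers $a_i\ge0$ such that*
$$\mathbb E\|s_i'-\bar s\|^2\le\kappa\|\bar s\|^2+a_i^2\quad\text{for all }i,\qquad|a|^2\le(2\kappa)^m|S_\perp|^2.$$

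**Proof.** Write $\mathcal L_t=I-W_t$ and $M_t=I-\eta\mathcal L_t$. The mean is preserved because $\mathcal L_t\mathbf 1=0$.

*Step 1: mixing without noise.* Since $\|W_t\|\le1$, the quadratic form $\mathcal E_t(h)=h^\top\mathcal L_th$ satisfies $\|\mathcal L_th\|^2\le2\mathcal E_t(h)\le4\|h\|^2$. As $\eta\le1/2$, it follows that $\|M_th\|^2\le\|h\|^2-\eta\mathcal E_t(h)$.

Take the matrices of $B$ consecutive rounds, numbered in the order in which they act on a vector $h_0\perp\mathbf 1$. Let $h_{s+1}=M_sh_s$ and $Z=\sum_{s<B}\mathcal E_s(h_s)$. Cauchy–Schwarz gives $\|h_s-h_0\|^2\le2\eta^2BZ$, so

$$B\rho\|h_0\|^2\le\sum_{s<B}\mathcal E_s(h_0)\le2Z+8\eta^2B^2Z\le4Z.$$

Thus $\|h_B\|^2\le(1-\eta B\rho/4)\|h_0\|^2$. Every product $\Pi$ of $t_0$ consecutive matrices $M_t$ therefore has $\|\Pi-A_n\|^2\le\kappa$.

*Step 2: a weighted inequality.* For every nonnegative row vector $w$,

$$M_t^\top\mathrm{Diag}(w)M_t+\frac\eta2\,\mathcal L_t^\top\mathrm{Diag}(w)\mathcal L_t\preceq\mathrm{Diag}(wM_t).\tag{6}$$

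Indeed, for every $h$ and $j$, Jensen's inequality gives

$$(M_th)_j^2+\eta(1-\eta)(\mathcal L_th)_j^2=(1-\eta)h_j^2+\eta(W_th)_j^2\le\sum_i(M_t)_{ji}h_i^2.$$

Multiplying by $w_j$ and summing over $j$ proves (6).

*Step 3: second moments.* Number the rounds of this call from $0$. Let $S_t$ be the current state, $E_t=(S_t)_\perp$, and $\Sigma_t=\mathbb E[E_t^\top E_t]$. Then

$$E_{t+1}=E_tM_t-\eta\,(Q(S_t)-S_t)\mathcal L_t.$$

Given the past, the columns of $Q(S_t)-S_t$ are independent and centered. By Lemma 2, column $j$ has second moment at most $\frac4\delta(\|\bar s\|^2+(\Sigma_t)_{jj})$.

Put $\theta=4\eta^2/\delta$, so that $(1+\kappa)\theta\le\kappa\eta/2$. Writing $\mathrm{dg}$ for the diagonal part of a matrix, we obtain

$$\Sigma_{t+1}\preceq\mathcal T_t(\Sigma_t)+\theta\|\bar s\|^2\mathcal L_t^\top\mathcal L_t,\qquad\mathcal T_t(H):=M_t^\top HM_t+\theta\,\mathcal L_t^\top\mathrm{dg}(H)\mathcal L_t.$$

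The map $\mathcal T_t$ is linear and preserves the order $\preceq$. Inequality (6) with $w=\mathbf 1^\top$ gives $\mathcal T_t(\kappa I)+\theta\mathcal L_t^\top\mathcal L_t\preceq\kappa I$. By induction,

$$\Sigma_t\preceq H_t+\kappa\|\bar s\|^2I,\qquad\text{where }H_0=\Sigma_0,\quad H_{t+1}=\mathcal T_t(H_t).\tag{7}$$

Moreover, $H_t\succeq0$ and $H_t\mathbf 1=0$.

*Step 4: decay of $H_t$.* Fix a time $u$. For $t\ge u$, let $\Pi_t=M_u\cdots M_{t-1}$ and $w_t=w_u\Pi_t$, where $w_u$ lists the diagonal of $H_u$. We claim that

$$H_t\preceq\Pi_t^\top H_u\Pi_t+\kappa\,\mathrm{Diag}(w_t).\tag{8}$$

This holds at $t=u$. The columns of $\Pi_t$ are probability vectors, so convexity gives $(\Pi_t^\top H_u\Pi_t)_{ii}\le(w_t)_i$. Hence (8) implies $\mathrm{dg}(H_t)\preceq(1+\kappa)\mathrm{Diag}(w_t)$, and

$$H_{t+1}\preceq\Pi_{t+1}^\top H_u\Pi_{t+1}+\kappa\Big(M_t^\top\mathrm{Diag}(w_t)M_t+\frac\eta2\mathcal L_t^\top\mathrm{Diag}(w_t)\mathcal L_t\Big).$$

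By (6), this proves (8) at time $t+1$.

Take traces in (8) at $t=u+t_0$. Step 1 and $H_uA_n=0$ give $\operatorname{tr}H_{u+t_0}\le2\kappa\operatorname{tr}H_u$. The lemma now follows from (7) with $a_i^2=(H_{mt_0})_{ii}$. $\square$

**Lemma 4.** *Let $\hat S=\mathrm{Rob}_m(S)$ with $m\ge1$. There are random variables $e_i\ge0$ such that*
$$\|\hat s_i-\bar s\|\le\frac{\|\bar s\|}{64}+e_i\quad\text{for all }i,\qquad\|e\|_*\le2^{-m}|S|.$$

**Proof.** By the Euclidean triangle inequality across blocks, it suffices to treat one block.

Let $D_i$ be the median of the distances from worker $i$'s $2m+1$ results to $\bar s$. Some result has $m+1$ results within distance $2D_i$ of it, so the selected ball has radius at most $2D_i$. That ball contains a result within $D_i$ of $\bar s$. Hence $\|\hat s_i-\bar s\|\le3D_i$.

Let $a_i^2$ be the sum, over all runs, of the squared numbers from Lemma 3. Then $|a|^2\le(2m+1)(2\kappa)^m|S|^2$, so $|a|\le256^{-m}|S|$. Put $v_i=\sqrt\kappa\|\bar s\|+a_i$, and note that $|v|\le|S|/128$. The runs are independent, so Markov's inequality gives

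$$\Pr(D_i>uv_i)\le\binom{2m+1}{m+1}u^{-2m-2}\le4^mu^{-2m-2}.$$

Therefore

$$\mathbb E(D_i-16v_i)_+^2\le v_i^2\int_{16}^\infty2u\cdot4^mu^{-2m-2}\,du\le64^{-m}v_i^2.$$

Take $e_i=48a_i+3(D_i-16v_i)_+$. Since $48\sqrt\kappa\le1/64$, the first claim holds. Finally,
$$\|e\|_*\le(48\cdot256^{-m}+8^{-m})|S|\le2^{-m}|S|.\qquad\square$$

**Lemma 5.** *There is an absolute integer $c_1$ such that, for every $N$ and $P=c_1N$, some $\Omega\in\mathbb R^{P\times N}$ has the following properties. With $\psi(\theta)=\frac1P\Omega^\top\sin(\Omega\theta)$, for all $y,y',\theta$,*
$$\|\phi(y)\|=1,\qquad\|D\phi(y)\|\le2,\qquad D\phi(y)^\top\phi(y')=\psi(y'-y),$$
$$\|\psi(\theta)-\theta\|\le\frac1{64}+5\Big(\|\theta\|-\frac14\Big)_+.$$

**Proof.** The two identities follow from elementary trigonometry for any $\Omega$.

Draw $\Omega$ with independent standard Gaussian entries. For $c_1\ge4$, we have $\|\Omega\|\le2\sqrt P$ except with probability $e^{-P/8}$. On this event, $\|D\phi\|\le2$ and $\psi$ is $4$-Lipschitz.

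Gaussian integration by parts gives $\mathbb E\psi(\theta)=e^{-\|\theta\|^2/2}\theta$. This map is $1$-Lipschitz, and it is within $2^{-7}$ of $\theta$ on the ball $\|\theta\|\le1/4$.

Take a $2^{-11}$-net of this ball and a $\frac12$-net of the unit sphere, each of size $e^{O(N)}$. For net points $\theta$ and $u$, the quantity $\langle u,\psi(\theta)\rangle$ is an average of $P$ independent variables, each bounded in absolute value by that of a standard Gaussian. It exceeds its mean by $2^{-9}$ with probability at most $e^{-c'P}$, for an absolute $c'>0$.

For large $c_1$, a union bound yields an $\Omega$ with $\|\Omega\|\le2\sqrt P$ and $\|\psi-\mathbb E\psi\|\le2^{-8}$ on the first net. On the whole ball,

$$\|\psi(\theta)-\theta\|\le2^{-7}+2^{-8}+5\cdot2^{-11}\le\frac1{64}.$$

Outside the ball, use that $\theta\mapsto\psi(\theta)-\theta$ is $5$-Lipschitz. $\square$

## Proof of Theorem 1

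*Rounds.* Steps 1 and 2 take $Kb+(Km+m_0)t_0$ rounds in total. By Lemma 1, Step 3 takes

$$O\Big(\tau\sum_{\nu\ge0}K2^{-\nu}(2\nu+4)^3\Big)=O(K\tau)$$

rounds in total.

All second moments below are finite, by induction on $k$. With sums over $0\le k<K$, define

$$\mathcal D=\sum_k\|X_k-z_k\mathbf 1^\top\|_*^2,\qquad\mathcal G=\sum_k\mathbb E\|\bar g_k\|^2,\qquad\mathcal P=\sum_k\|(S_k)_\perp\|_*^2,$$

$$\mathcal S=\sum_k\|S_k\|_*^2=\mathcal G+\mathcal P,\qquad\Lambda=\frac{K\sigma^2}{8^m\,b}+\frac{\zeta_0^2}{8^{m_0}}.$$

*The models.* If $\nu(l)=\nu$, then Lemma 1 and Cauchy–Schwarz give

$$\|R_l\|_*^2\le\frac{8^{-\nu}}4\sum_{j=l-2^\nu}^{l-1}\|S_j\|_*^2.$$

For a fixed level $\nu$, these blocks of indices are disjoint. Each $k$ has at most one ancestor of level $\nu$, and each such $l$ is an ancestor of $2^\nu$ indices. Applying Minkowski's inequality over the levels in (3),

$$\sqrt{\mathcal D}\le\gamma\sum_{\nu\ge0}2^{-\nu-1}\sqrt{\mathcal S}=\gamma\sqrt{\mathcal S}.\tag{9}$$

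Consequently,
$$\sum_{k=1}^{K-1}\|X_k-X_{k-1}\|_*^2\le6\mathcal D+3\gamma^2\mathcal G\le9\gamma^2\mathcal S.$$

*The gradient tracker.* For $k\ge1$, split $G_k-G_{k-1}$ into a difference of true gradients and two noise terms. Lemma 3 and $2\kappa\le1/8$ give

$$\|(S_k)_\perp\|_*^2\le\kappa\,\mathbb E\|\bar g_k\|^2+\frac4{8^m}\Big(\|(S_{k-1})_\perp\|_*^2+L^2\|X_k-X_{k-1}\|_*^2+\frac{2\sigma^2}b\Big).$$

Similarly, $\|(S_0)_\perp\|_*^2\le\kappa\,\mathbb E\|\bar g_0\|^2+8^{-m-m_0}(\zeta_0^2+\sigma^2/b)$. Summing over $k$,

$$\mathcal P\le\kappa\mathcal G+\frac12\mathcal P+\frac92L^2\gamma^2\mathcal S+8\Lambda.$$

Since $L\gamma=1/6$, we get $\mathcal P\le2\kappa\mathcal G+\mathcal S/4+16\Lambda$, and so $\mathcal S\le2\mathcal G+22\Lambda$. By (9),

$$L^2\mathcal D\le\frac{\mathcal G}{18}+\Lambda.\tag{10}$$

*Descent.* Let $h_k=\frac1n\sum_i\nabla f_i(x_k^{(i)})$. Given the past, $\bar g_k$ has mean $h_k$ and variance at most $\sigma^2/(nb)$. Also, $\|h_k-\nabla f(z_k)\|\le L|X_k-z_k\mathbf 1^\top|$. Smoothness therefore gives

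$$\begin{aligned}\mathbb Ef(z_{k+1})\le{}&\mathbb Ef(z_k)-\frac\gamma2\mathbb E\|\nabla f(z_k)\|^2-\frac\gamma2\mathbb E\|h_k\|^2\\&+\frac{\gamma L^2}2\|X_k-z_k\mathbf 1^\top\|_*^2+\frac{L\gamma^2}2\mathbb E\|\bar g_k\|^2.\end{aligned}$$

Sum over $k$ and use $\mathbb E\|h_k\|^2\ge\mathbb E\|\bar g_k\|^2-\sigma^2/(nb)$. Together with (10), this yields

$$\sum_k\mathbb E\|\nabla f(z_k)\|^2+L^2\mathcal D\le12LF+\frac{K\sigma^2}{nb}+2L^2\mathcal D-\frac56\mathcal G\le12LF+\frac{K\sigma^2}{nb}+2\Lambda.$$

Both claims follow from $\|\nabla f(x)\|^2\le2\|\nabla f(z_k)\|^2+2L^2\|x-z_k\|^2$, applied to $x=x_k^{(i)}$ and to $x=\bar x_k$. $\square$

## Proof of Corollary 1

Choose

$$K=\Big\lceil\frac{96LF}{\epsilon^2}\Big\rceil,\qquad b=\Big\lceil\tau+\frac{8\sigma^2}{n\epsilon^2}\Big\rceil,$$
$$m=\Big\lceil\log_8\Big(2+\frac{16\sigma^2}{b\epsilon^2}\Big)\Big\rceil,\qquad m_0=\Big\lceil\log_8\Big(1+\frac{\zeta_0^2}{LF}\Big)\Big\rceil.$$

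Each of the four terms in Theorem 1 is then at most $\epsilon^2/4$. The bound on $T$ follows because $16\sigma^2/(b\epsilon^2)\le\min\{2n,16\chi\}$. $\square$

## Proof of Theorem 2

*The compressor.* Let $C_\omega[x]=x$ with probability $\delta$, in which case the message is *delivered*. Otherwise let $C_\omega[x]=0$.

*The network.* There is an absolute degree $\Delta$ such that $\Delta$-regular multigraphs with spectral gap bounded below exist on every number of vertices (Dinur, 2007, together with Cheeger's inequality).

Fix $3\le D\le n$. Divide the workers into $\lfloor n/D\rfloor$ chains with lengths in $[D,2D]$, and index the chains by the vertices of such a graph. For a chain $g_1,\dots,g_d$, create the following edges.

- Forward edges $g_a\to g_{a+1}$, of weight $\frac12+\frac{d-a}{4d}$.
- Return edges $g_a\to g_1$ for $a\ge2$, of weight $\frac1{4d}$, with an extra $\frac14$ when $a=d$.
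- Exit edges $g_d\to g_1'$, of weight $\frac1{4\Delta}$, for each neighbor $g'$ of $g$, counted with multiplicity.

At each worker, the incoming and outgoing weights are equal and at most $3/4$. Filling the diagonal gives a doubly stochastic matrix $W$.

Let $\mathcal E=h^\top(I-W)h=\frac12\sum_{ij}W_{ij}(h_i-h_j)^2$. The return edges give $\sum_{g,a}(h_{g_a}-h_{g_1})^2\lesssim D\mathcal E$. The edges leaving the workers $g_d$ give $\sum_{g\sim g'}(h_{g_1}-h_{g_1'})^2\lesssim\mathcal E$. By expansion, $\sum_g(h_{g_1}-\mu)^2\lesssim\mathcal E$ for some $\mu$. For $h\perp\mathbf 1$, it follows that

$$\|h\|^2\le\|h-\mu\mathbf 1\|^2\lesssim D\mathcal E.$$

So the gap is at least $c_0/D$ for an absolute $c_0\in(0,1]$. We take $D=\lfloor c_0/\rho\rfloor$. Then $3\le D\le n$ for small $c$, and $D/\delta\asymp\tau$.

*The objective.* We use the function of Carmon et al. (2020, Lemmas 1–3):

$$H(a)=\sum_{j=1}^M\big[\Psi(-a_{j-1})\Phi(-a_j)-\Psi(a_{j-1})\Phi(a_j)\big],\qquad a_0=1.$$

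Their functions $\Psi$ and $\Phi$ are smooth and bounded, with bounded first and second derivatives, and $\Psi=0$ on $(-\infty,\frac12]$. They prove that $H(0)-\inf H\le12M$ and $\|\nabla H\|\le23\sqrt M$. They also prove that if $|a_M|<1$, then some $j$ has $|a_j|<1$ and $|\partial_jH(a)|>1$. We call the $j$-th summand *link $j$*. It vanishes, together with its gradient, when $|a_{j-1}|\le\frac12$.

Let $u_1,\dots,u_M$ be independent random sign vectors of unit norm, supported on disjoint blocks of $N/M$ coordinates. Following the same paper, put

$$R=230\sqrt M,\qquad\varsigma=(1+\|x\|^2/R^2)^{-1/2},\qquad y=\varsigma x,$$
$$a_j(x)=\langle u_j,y\rangle,\qquad\hat f(x)=H(a(x))+\frac{\|x\|^2}{10}.$$

The Jacobian of $y$ is $\varsigma(I-yy^\top/R^2)$. It has norm at most $1$ and is $O(1/R)$-Lipschitz. Any sum of links with weights in $[0,5]$ has Hessian $O(1)$ and gradient $O(\sqrt M)$ as a function of $a$. Hence $\hat f$ and all such reweightings of it are $\ell_0$-smooth for an absolute constant $\ell_0$.

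If $|a_M(x)|<1$, then $\|\nabla\hat f(x)\|\ge\frac12$. Indeed, for $\|x\|\ge R/2$ the norm is at least $\frac R{10}-\frac2{\sqrt5}\cdot23\sqrt M>\frac12$. For $\|x\|<R/2$, the index $j$ above gives

$$|\langle u_j,\nabla\hat f(x)\rangle|\ge\frac2{\sqrt5}-\frac1{20}-\frac{\sqrt5}{10}>\frac12.$$

Finally, set

$$f(x)=\frac{16\ell_0\epsilon^2}L\,\hat f\Big(\frac{Lx}{4\ell_0\epsilon}\Big),\qquad M=\Big\lfloor\frac{LF}{192\,\ell_0\epsilon^2}\Big\rfloor.$$

This scaling multiplies gradients by $4\epsilon$, gives smoothness $L$, and ensures $f(0)-\inf f\le F$. For small $c$, we have $M\asymp LF/\epsilon^2$ and $M\ge3\log_2(4n)$. We describe two instances in the unscaled variables.

- **Instance I.** Gradients are exact. Let $\mathcal A_1$ contain the workers $g_a$ with $a\le d/3$, and $\mathcal A_2$ those with $a>2d/3$. Workers in $\mathcal A_1$ hold the odd links with weight $n/|\mathcal A_1|\le5$. Workers in $\mathcal A_2$ hold the even links with weight $n/|\mathcal A_2|\le5$. All workers hold the quadratic term. Only link $1$ is active at the origin, so $\zeta_0^2=O(\epsilon^2)$, which is at most $LF$ for small $c$.
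- **Instance II.** All workers hold $f$. Let $j^*=\max\{j\ge0:|a_j(x)|>\frac12\}$. The oracle multiplies the gradient of link $j^*+1$, if it exists, by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$. This is unbiased. After scaling, its variance is at most $c_2\epsilon^2/p$ for an absolute $c_2$. We take $p=c_2\epsilon^2/\sigma^2$ and use this instance only if $p\le1$.

*Levels.* Every worker starts at level $0$. In a round, a worker at level $l<M$ advances to $l+1$ if it holds link $l+1$ (Instance I) or if its sample has $\xi=1$ (Instance II). It is also raised to the level that any in-neighbor with a delivered message had at the start of the round. Levels depend only on the deliveries and the samples $\xi$.

Condition on these variables and on all of the algorithm's randomness. Consider a modified execution in which the oracle, when queried from level $l$, omits all links above $l+1$ and computes $j^*$ from $a_0,\dots,a_l$ only. If the worker does not advance, the answer involves only links up to $l$. By induction, the state of a worker at level $l$ is a function of $u_1,\dots,u_l$.

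For a query from level $l$ and any $j>l$, Hoeffding's inequality gives

$$\Pr\big(|a_j(x)|>\tfrac12\big)\le2e^{-N/(8MR^2)}.$$

If no worker reaches level $M$, the same bound applies to $a_M$ at the output. For large $N$, with probability at least $3/4$ none of these events occurs. In that case the modified and true executions coincide, and $\|\nabla f(\hat x)\|\ge2\epsilon$ unless level $M$ is reached.

It therefore suffices to show that level $M$ is reached with probability at most $1/4$. We do so in three ranges of $T$, where $c'>0$ is a small absolute constant.

*(i) $T\le c'MD/\delta$.* Use Instance I. Reaching level $M$ requires a walk of delivered messages, in strictly increasing rounds, that passes from $\mathcal A_1$ to $\mathcal A_2$ at least $\lfloor M/2\rfloor$ times. Each passage takes at least $D/3$ hops, so the walk has at least $k=\lceil MD/9\rceil$ hops. Each worker has at most $\Delta+1$ out-neighbors besides itself. The probability is thus at most

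$$n(\Delta+1)^k\binom Tk\delta^k\le n\Big(\frac{e(\Delta+1)\delta T}k\Big)^k\le n2^{-k}\le\frac14.$$

*(ii) $p\le1$ and $T\le M/(4np)$.* Use Instance II. Level $M$ requires $M$ samples with $\xi=1$, and their expected number is $npT$. Markov's inequality gives the claim.

*(iii) $\Gamma:=\delta/(2pD^2)\ge e$ and $T\le c'M(D/\delta)\ln\Gamma$.* Use Instance II. Level $M$ requires $M$ samples with $\xi=1$, each joined to the next by a possibly empty path of delivered messages.

We may take each path to be simple. A delivered message reaches all out-neighbors at once, so we may also assume that a return edge occurs only as a first hop. From a given worker, at most $4D(\Delta+1)^{j+1}$ such paths traverse exactly $j$ complete chains. Each of them has at least $jD/2$ hops.

Fix $M$ consecutive paths and waiting times $w_1,\dots,w_M\ge1$. Let a token follow each path, making every hop at its holder's first delivery. After path $j$, it waits $w_j$ rounds and requires $\xi=1$ in the last of them. If level $M$ is reached, then some such token meets all its requirements by round $T$.

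The hop durations are independent geometric variables $G$, independent of the samples, and $\mathbb Ee^{-\lambda G}\le(1+\lambda/\delta)^{-1}$ for $\lambda>0$. Take $\lambda=4(\Delta+1)\delta/D$. Bernoulli's inequality gives $(1+\lambda/\delta)^{D/2}\ge2(\Delta+1)$. The exponential Markov inequality and a union bound show that the probability is at most

$$ne^{\lambda T}\Bigg(p\sum_{w\ge1}e^{-\lambda w}\sum_{j\ge0}\frac{4D(\Delta+1)^{j+1}}{(2(\Delta+1))^j}\Bigg)^M\le ne^{\lambda T}\,\Gamma^{-M}\le ne^{-M/2}\le\frac14.$$

*Conclusion.* We have $D/\delta\asymp\tau$, $1/p\asymp\sigma^2/\epsilon^2$ and $\Gamma\asymp\rho\chi$. If $p>1$, including the case $\sigma=0$, then $\sigma^2/(n\epsilon^2)\lesssim\tau$, so (i) covers the first term of the theorem. If $\Gamma<e$, then $\log(2+\rho\chi)=O(1)$, so (i) covers the second. For small $c$, every $T$ allowed by the theorem therefore lies in one of the three ranges. $\square$

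## Proof of Proposition 1

Take $W=A_2$, exact gradients, and $f_1=f_2=f$ with

$$f'(x)=(x-1)+\tfrac12|x-1|.$$

Let $C_\omega[x]=(1+\alpha\omega)x$, with independent uniform signs $\omega$. With learning rate $\gamma$, averaging rate $\eta$ and stored errors $e_t^{(i)}$, DeepSqueeze reads

$$v_t^{(i)}=x_t^{(i)}-\gamma f'(x_t^{(i)})+e_{t-1}^{(i)},\qquad e_t^{(i)}=v_t^{(i)}-C_\omega[v_t^{(i)}],$$

$$x_{t+1}^{(i)}=x_t^{(i)}-\gamma f'(x_t^{(i)})+\frac\eta2\Big(C_\omega[v_t^{(3-i)}]-C_\omega[v_t^{(i)}]\Big).$$

Suppose that $\mathbb Ef'(\bar x_t)^2\to0$. Then $\bar x_t\to1$ in mean square. Since

$$\frac{\bar x_t-\bar x_{t+1}}\gamma=(\bar x_t-1)+\frac14\sum_{i=1}^2|x_t^{(i)}-1|,$$

both local models tend to $1$ in mean square.

The conditional variance of $x_{t+1}^{(1)}$ given the past is $\frac{\eta^2\alpha^2}4\sum_i(v_t^{(i)})^2$. Hence $v_t^{(i)}\to0$ in mean square, and so $e_t^{(i)}\to0$ as well. The definition of $v_t^{(i)}$ then gives $v_t^{(i)}\to1$, a contradiction. $\square$
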